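# Differentially Private Inference for Rankings under Strong Privacy: Uniform Expansions and Optimal Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rankings built from confidential pairwise judgments need confidence statements that remain valid when the privacy budget is small. We study the objective-perturbed Bradley–Terry estimator with $n$ items, comparison probability $p$ and edge privacy budget $\varepsilon$. Xia and Gu (2026) proved a uniform expansion when $np\gg(\log n)^{3/2}$ and $np\varepsilon^2\gg(\log n)^3$, where privacy noise is negligible, and left stronger privacy open. We prove a uniform expansion under the single condition $np\min(1,\varepsilon)\gg\log n$, which allows privacy noise and ridge bias to dominate sampling error. Under the same condition, a test-inversion procedure gives simultaneous score intervals with asymptotically exact coverage, and hence rank confidence sets and top-$K$ tests. For a prespecified score difference, the Gaussian–Laplace intervals of Xia and Gu are valid as soon as $np\min(1,\varepsilon)\to\infty$. Both thresholds are necessary for any private score intervals of vanishing length, and the lengths attained have optimal order.

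## 1 Introduction

Pairwise comparisons are used to order products, competitors and, increasingly, large language models. The Bradley–Terry (BT) model (Bradley and Terry, 1952) converts such comparisons into one score per item. A useful leaderboard also reports which differences in score, and which positions in the ranking, the data support.

When the judgments are confidential, differential privacy (Dwork et al., 2006) limits what the report can reveal about any one of them. If each item has about $np$ comparisons, its estimated score carries a sampling error of order $(np)^{-1/2}$ and a privacy error of order $(np\varepsilon)^{-1}$. Existing coverage guarantees for the objective-perturbed estimator require the second error to be negligible. They therefore exclude the whole range $(np)^{-1}\ll\varepsilon\lesssim(np)^{-1/2}$. This paper provides inference in that range.

### 1.1 Related works

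Without privacy constraints, Chen et al. (2019, 2022) obtain entrywise error bounds by leave-one-out arguments. Gao et al. (2023) prove a uniform expansion of the maximum likelihood estimator for $np\gg(\log n)^{3/2}$ and derive rank intervals from score intervals. Fan et al. (2025) calibrate simultaneous score differences by a bootstrap. Han et al. (2026) treat general graphs whose spectral gap grows faster than $(\log n)^2$.

Under edge privacy, normal limits are known for estimators based on noisy degrees in the $\beta$-model (Karwa and Slavković, 2016) and the BT model (Ouyang et al., 2025). Chang et al. (2024) develop simultaneous inference in the $\beta$-model from randomized edges, with consistency for $\varepsilon\gg n^{-1/3}(\log n)^{1/6}$. For a binomial proportion, Awan and Slavković (2020) invert the exact distribution of a noisy count. Our simultaneous intervals adapt that idea to a problem with $n$ unknown scores.

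Two papers are closest to ours. Cai et al. (2025) establish the optimal entrywise rate for the perturbed likelihood when $\varepsilon\gtrsim(\log n)^{-1/2}$. Xia and Gu (2026) use a smaller ridge penalty, prove a uniform expansion, and construct intervals for scores and ranks. Their discussion poses the problem of proving coverage when ridge bias can dominate sampling variation. We keep their model, estimator and bias correction, and solve this problem.

### 1.2 Main contributions

The table compares the conditions for each type of guarantee.

| Guarantee | Xia and Gu (2026) | This paper |
|---|---|---|
| Uniform expansion | $np\gg(\log n)^{3/2}$, $np\varepsilon^2\gg(\log n)^3$ | $np\min(1,\varepsilon)\gg\log n$ |
| Gaussian–Laplace intervals | as above | $np\min(1,\varepsilon)\to\infty$ |
| Simultaneous rank sets | $np\gg(\log n)^5$, $np\varepsilon^2\gg(\log n)^3$ | $np\min(1,\varepsilon)\gg\log n$ |
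| Entrywise error bound | $np\ge C\log n$, $np\varepsilon\ge C(\log n)^{3/2}$ | $np\min(1,\varepsilon)\ge C\log n$ |

First, we prove a finite-sample expansion whose remainder is the square of the error rate, and a uniform expansion that holds whenever uniformly consistent private estimation is possible. On the complete graph, the requirement on the budget falls from $\varepsilon\gg n^{-1/2}(\log n)^{3/2}$ to $\varepsilon\gg n^{-1}\log n$.

Second, we establish coverage of the Gaussian–Laplace intervals with no logarithmic condition, even when some other scores are estimated inconsistently. For a single centered score, a mild upper bound on $\varepsilon$ is also imposed on very sparse graphs.

Third, we construct simultaneous intervals that are asymptotically exact down to the optimal threshold and use no further privacy budget.

The main technical step compares the full and leave-out fits without first bounding either fit. We test their equations against clipped differences on an expanding subgraph. Clipped test functions go back to Stampacchia (1965), and Han et al. (2026) use them for linear Laplacian systems. Passing to an expanding subgraph is also a standard device; see Krivelevich (2018).

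*Organization.* Section 2 gives the setting, Section 3 the procedures, Section 4 the results and Section 5 a discussion. All proofs are in the supplementary material that follows.

*Notation.* We write $a_n\gg b_n$ if $b_n/a_n\to0$, and $H^+$ for a pseudoinverse. Put
$$d=np,\qquad L=\log n,\qquad \tau(x)=\sqrt{\frac xd}+\frac{x}{d\varepsilon},\qquad \sigma=\tau(1),\qquad \tau_n=\tau(L).$$
Thus $\sigma\to0$ exactly when $np\min(1,\varepsilon)\to\infty$, and $\tau_n\to0$ exactly when $np\min(1,\varepsilon)\gg\log n$. Unless stated otherwise, constants $c,C>0$ depend only on $\kappa,c_\lambda,c_\gamma$, defined below. All other quantities may vary with $n$.

## 2 Preliminaries

### 2.1 Ranking from pairwise comparisons

For $i<j$, let $A_{ij}=A_{ji}$ be independent Bernoulli$(p)$ variables, with $p$ public and $A_{ii}=0$. When $A_{ij}=1$, we observe $Y_{ij}=1-Y_{ji}$. Given the graph, the outcomes are independent and
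$$Y_{ij}\sim\mathrm{Bernoulli}\{F(\theta^*_{ij})\},\qquad \theta^*_{ij}=\theta_i^*-\theta_j^*,\qquad F(t)=\frac1{1+e^{-t}}.$$
The rank of item $i$ is $r(i)=1+\#\{k:\theta_k^*>\theta_i^*\}$.

**Assumption 1.** $\sum_i\theta_i^*=0$ and $\|\theta^*\|_\infty\le\kappa$ for a fixed $\kappa>0$.

### 2.2 Edge differential privacy

Two datasets are adjacent if one arises from the other by adding, deleting or reversing one comparison.

**Definition 1.** A randomized algorithm $\mathcal M$ is *$\varepsilon$-edge private* if $\mathbb P\{\mathcal M(D)\in E\}\le e^\varepsilon\mathbb P\{\mathcal M(D')\in E\}$ for all adjacent $D,D'$ and all measurable $E$.

## 3 Private estimation and uncertainty quantification

### 3.1 Private estimation

Let $\mathcal L_n$ be the negative log-likelihood and let $w_1,\dots,w_n$ be independent Laplace$(0,\lambda)$ variables. Objective perturbation (Chaudhuri et al., 2011; Cai et al., 2025; Xia and Gu, 2026) releases
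$$\widetilde\theta=\arg\min_{\theta\in\mathbb R^n}\Big\{\mathcal L_n(\theta)+\frac\gamma2\|\theta\|_2^2+w^\top\theta\Big\},\qquad \lambda=\frac{c_\lambda}\varepsilon,\quad\gamma=\frac{c_\gamma}\varepsilon,\tag{3.1}$$
where $c_\lambda,c_\gamma>0$ are fixed. Let $\widehat\theta$ be $\widetilde\theta$ minus its average, and let $\bar w$ be the average of $w$. Summing the first-order conditions gives $\widehat\theta=\widetilde\theta+(\bar w/\gamma)\mathbf1$, so
$$\sum_{j\ne i}A_{ij}\{Y_{ij}-F(\widehat\theta_i-\widehat\theta_j)\}-\gamma\widehat\theta_i-w_i+\bar w=0.\tag{3.2}$$

Let $\bar H(\theta)$ be the Laplacian of the complete graph with weights $pF'(\theta_i-\theta_j)$, and write $\bar H=\bar H(\theta^*)$. The expansions involve
$$S_i=\sum_jA_{ij}\{Y_{ij}-F(\theta^*_{ij})\},\qquad g_i=\sum_jA_{ij}F'(\theta^*_{ij}),\qquad \bar g_i=\mathbb Eg_i,\qquad\beta=\gamma\bar H^+\theta^*.$$
The deterministic vector $-\beta$ is the leading ridge bias.

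### 3.2 Private inference for scores and pairwise differences

We recall the intervals of Xia and Gu (2026). Set
$$\widetilde H=\bar H(\widehat\theta),\qquad\widetilde g_i=\widetilde H_{ii},\qquad\widetilde\beta=\gamma(\widetilde H+\gamma I)^{-1}\widehat\theta,\qquad\theta^{\rm bc}=\widehat\theta+\widetilde\beta.$$
With fresh independent $Z_i\sim N(0,1)$ and $W_i\sim\mathrm{Laplace}(0,\lambda)$, put $T_i=Z_i/\sqrt{\widetilde g_i}+W_i/\widetilde g_i$. Let $q_i$ and $q_{ij}$ be the conditional $(1-\alpha)$-quantiles of $|T_i|$ and $|T_i-T_j|$. The intervals are
$$\mathrm{CI}_i=[\theta_i^{\rm bc}\pm q_i],\qquad\mathrm{CI}_{ij}=[\theta_i^{\rm bc}-\theta_j^{\rm bc}\pm q_{ij}].\tag{3.3}$$

### 3.3 Private inference for ranks

Simultaneous inference requires tail probabilities of order $1/n$ with vanishing relative error. To obtain them near the threshold, we keep the nonlinear equation (3.2) and the Bernoulli distribution of its terms.

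**Calibration.** Consider a fictitious item with true score $t$, whose opponents have true scores $a\in\mathbb R^n$ and fitted scores $b\in\mathbb R^n$. Its estimating function at $u$ is
$$X_{a,b}(t,u)=\sum_{j=1}^nA_j^\circ\{Y_j^\circ-F(u-b_j)\}-\gamma u-W^\circ,\tag{3.4}$$
where $A_j^\circ\sim\mathrm{Bernoulli}(p)$, $Y_j^\circ\sim\mathrm{Bernoulli}\{F(t-a_j)\}$ and $W^\circ\sim\mathrm{Laplace}(0,\lambda)$ are independent. The probability that its fitted score is at least $u$ is
$$G_{a,b}(t,u)=\mathbb P^\circ\{X_{a,b}(t,u)\ge0\}.$$
This function is continuous, increasing in $t$, and strictly decreasing from 1 to 0 in $u$. It can be evaluated to any accuracy by simulation or Fourier inversion. We use $\widetilde G=G_{\theta^{\rm bc},\widehat\theta}$.

**Confidence sets.** Choose deterministic levels $\alpha_k^-,\alpha_k^+\in\{0\}\cup[n^{-2},1)$ such that $\alpha_k=\alpha_k^-+\alpha_k^+<1$ and $\prod_k(1-\alpha_k)=1-\alpha$. Define
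$$\mathcal C_k=\{t:\alpha_k^-\le\widetilde G(t,\widehat\theta_k)\le1-\alpha_k^+\},\tag{3.5}$$
$$\mathcal R(i)=\big\{1+\#\{k:\inf\mathcal C_k>\sup\mathcal C_i\},\ \dots,\ n-\#\{k:\sup\mathcal C_k<\inf\mathcal C_i\}\big\}.$$
If some $\mathcal C_k$ is empty, report $\mathcal R(i)=[n]$. Reject $H_0:r(i)\le K$ when $\min\mathcal R(i)>K$.

Equal levels suit inference on all ranks. For a one-sided bound on the rank of one item $i$, take $\alpha_i^-=0$ and $\alpha_k^+=0$ for $k\ne i$.

## 4 Theoretical results

Assumption 1 and the tuning (3.1) are in force throughout, and $\alpha\in(0,1)$ is fixed. We first record the privacy guarantee, which follows from the usual change of variables for objective perturbation.

**Proposition 1 (Privacy).** *If $2t/c_\lambda+2t(1-t)/c_\gamma\le1$ for all $t\in[0,1]$, then $\widetilde\theta$ and the confidence sets of Section 3 are jointly $\varepsilon$-edge private.*

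This covers the choice $c_\lambda>8$, $c_\gamma>1$ of Xia and Gu, as well as $c_\lambda=c_\gamma=2$.

**Theorem 1 (Finite-sample expansion).** *There are constants $c_0,c,C>0$ and a random scalar $m$ with the following properties. Suppose $1\le x\le\sqrt n$ and $\tau(x)\le c_0$. For each $i$, with probability at least $1-Ce^{-x}$,*
$$|\widehat\theta_i-\theta_i^*-m|\le C\tau(x),\qquad\Big|\widehat\theta_i-\theta_i^*-m-\frac{S_i-w_i}{g_i}+\beta_i\Big|\le C\tau(x)^2.\tag{4.1}$$
*Moreover, $\mathbb P(m\ne0)\le Cne^{-x}$. If $\varepsilon\le np$, then also $\mathbb P(|m|>C\sigma^2)\le Ce^{-c/\sigma}$.*

The shift $m$ is the effect on the centering of a few badly estimated scores. Taking $x=8\log n$ gives $\|\widehat\theta-\theta^*\|_\infty\le C\tau_n$ with probability $1-O(n^{-7})$ whenever $np\min(1,\varepsilon)\ge C\log n$. The next theorem is our main result.

**Theorem 2 (Uniform asymptotic expansion).** *If $np\min(1,\varepsilon)\gg\log n$, then with probability tending to one, for all $i\in[n]$,*
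$$\widetilde\theta_i-\theta_i^*=(1+r_{1,i})\frac{S_i-w_i}{g_i}-\beta_i+r_{2,i}-\frac{\bar w}\gamma,\tag{4.2}$$
*where $\|r_1\|_\infty=O_p(\tau_n)=o_p(1)$ and $\|r_2\|_\infty=O_p(\sigma\tau_n)=o_p(\sigma)$.*

The additive remainder is uniformly negligible relative to the standard error $\sigma$ of a single score. Theorem 2 of Xia and Gu (2026) asserts (4.2) without the terms $w_i$ and $\beta_i$, with $\|r_1\|_\infty=o_p(1)$ and $\|r_2\|_\infty=o_p(d^{-1/2})$. We can now identify when that form holds, and show that our own privacy condition is sharp.

**Proposition 2 (Sharpness of the privacy conditions).** *Suppose $np\gg\log n$.*

*(i) If $np\varepsilon\gg\log n$, the expansion of Xia and Gu holds if and only if $np\varepsilon^2\gg(\log n)^2$.*

*(ii) If $\theta^*=0$ and $1\ll np\varepsilon=O(\log n)$, then (4.2) cannot hold with $\|r_1\|_\infty+\|r_2\|_\infty=o_p(1)$.*

We turn to coverage.

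**Theorem 3 (Gaussian–Laplace inference).** *Suppose $np\min(1,\varepsilon)\to\infty$. For prespecified $i\ne j$,*
$$\mathbb P(\theta_i^*-\theta_j^*\in\mathrm{CI}_{ij})\to1-\alpha.$$
*If in addition $\varepsilon\le np$ or $np\gg\log n$, then $\mathbb P(\theta_i^*\in\mathrm{CI}_i)\to1-\alpha$. Both intervals have length $O_p(\sigma)$.*

No restriction is placed on the ratio of privacy noise to sampling noise, and the graph may be disconnected. The extra condition for a single score holds for every bounded budget.

**Theorem 4 (Simultaneous score and rank inference).** *If $np\min(1,\varepsilon)\gg\log n$, then*
$$\mathbb P(\theta_k^*\in\mathcal C_k\text{ for all }k\in[n])\to1-\alpha.$$
*Consequently $\liminf_n\mathbb P\{r(i)\in\mathcal R(i)\text{ for all }i\}\ge1-\alpha$, and the top-$K$ tests have asymptotic familywise error at most $\alpha$. With probability tending to one, every interval with both levels positive has length at most $C\tau(x_k)$, where $x_k=\log\{2/\min(\alpha_k^-,\alpha_k^+)\}$.*

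The last result shows that the thresholds and lengths are optimal. Its proof is a standard packing argument, and the rate for $\mathcal I=[n]$ is due to Cai et al. (2025).

**Theorem 5 (Lower bound).** *For $\alpha<1/2$ there is $c=c(\alpha,\kappa)>0$ with the following property. For any $n\ge2$, $p$, $\varepsilon$ and nonempty $\mathcal I\subseteq[n]$, no $\varepsilon$-edge private intervals $(\mathcal C_k)_{k\in\mathcal I}$ satisfy*
$$\mathbb P\Big[\theta_k^*\in\mathcal C_k\text{ and }|\mathcal C_k|\le c\min\{1,\tau(\log(2|\mathcal I|))\}\text{ for all }k\in\mathcal I\Big]\ge1-\alpha$$
*for every $\theta^*$ obeying Assumption 1.*

Shrinking intervals thus require $np\min(1,\varepsilon)\to\infty$ for one score and $np\min(1,\varepsilon)\gg\log n$ for all scores. The proof for one score applies equally to one difference.

## 5 Discussion

A single objective-perturbed release supports inference down to the budgets at which consistent private estimation becomes impossible. Privacy noise need not be negligible, because its distribution is known and the ridge bias can be estimated to smaller order.

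Some questions remain. The exact level in Theorem 4 concerns the scores, whereas the bootstrap of Xia and Gu is exact for score differences within its regime. In both cases the induced rank sets can be conservative. We have determined the optimal order of the interval lengths but not the optimal constant. Finally, our coverage results are asymptotic, and we have not studied the finite-sample behavior of (3.5) numerically.

## References

Awan, J. and Slavković, A. (2020). Differentially private inference for binomial data. *J. Privacy and Confidentiality* 10. arXiv:1904.00459.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. *Biometrika* 39.

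Cai, T. T., Chakraborty, A. and Wang, Y. (2025). Optimal differentially private ranking from pairwise comparisons. arXiv:2507.09388.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *Ann. Statist.* 52.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* 12.

Chen, P., Gao, C. and Zhang, A. Y. (2022). Partial recovery for top-k ranking: optimality of MLE and suboptimality of the spectral method. *Ann. Statist.* 50.

Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-K ranking. *Ann. Statist.* 47.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*.

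Fan, J., Lou, Z., Wang, W. and Yu, M. (2025). Ranking inferences based on the top choice of multiway comparisons. *J. Amer. Statist. Assoc.* arXiv:2211.11957.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: differentially private β-model and synthetic graphs. *Ann. Statist.* 44.

Krivelevich, M. (2018). Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.* 32.

Ouyang et al. (2025). Asymptotics in the Bradley–Terry model for networks with a differentially private degree sequence. As described in Xia and Gu (2026).

Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15.

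Xia, X. and Gu, J. (2026). Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.

# Supplementary material

## A Technical lemmas

### A.1 Conventions

In Sections A.1–A.3 and B.2, assume $1\le x\le\sqrt n$ and $\tau(x)\le c_0$ with $c_0$ small. Then $n\ge d\ge x/c_0^2$ and
$$d\sigma^2\ge1,\qquad\lambda+\gamma\le Cd\sigma,\qquad\sigma\le\tau(x)\le x\sigma,\qquad x\le d\tau(x)^2.$$
Call an event *likely* if its probability is at least $1-Ce^{-x}$. Write $D_i$ for the degree of $i$ and $A(T,T')$ for the number of edges between disjoint sets $T,T'$. We use four standard facts.

**(F1)** By Bernstein's inequality, for each $i$ it is likely that $d/2\le D_i\le2d$, $|S_i|+|g_i-\bar g_i|\le C\sqrt{dx}$, $|w_i|\le\lambda x$ and $|\bar w|\le C\lambda\sqrt{x/n}$.

**(F2)** Let $\zeta_{jk}=-\zeta_{kj}$, $j<k$, be independent and centered, bounded by 1, with variances at most $p$. The Euclidean norm of the vector of row sums is a convex $\sqrt n$-Lipschitz function with mean at most $\sqrt{nd}$. By convex concentration (Boucheron et al., 2013, Theorem 6.10), it exceeds its mean by $t$ with probability at most $e^{-t^2/(8n)}$. So it is likely at most $C\sqrt{nd}$.

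**(F3)** A 1-Lipschitz function of $w/\lambda$ exceeds its mean by $t$ with probability at most $Ce^{-ct}$ (Bobkov and Ledoux, 1997). So it is likely that $\|w\|_2\le C\lambda\sqrt n$.

**(F4)** Let $H'$ be a Laplacian of the complete graph with weights at least $cp$, and let $s\ge0$ and $v\perp\mathbf1$. Evaluating at the largest and smallest coordinates of $v$ gives $\|(H'+sI)v\|_\infty\ge cd\|v\|_\infty$. In particular, $\|\beta\|_\infty\le C\gamma/d\le C\sigma$.

Fix an integer $l\ge1$, on which constants may depend. Only Theorem 4 needs $l>1$. For $J\subseteq[n]$ with $|J|\ge n-l$, let $\widetilde\theta^J$ be the fit (3.1) using only the items in $J$, the comparisons among them, and $(w_j)_{j\in J}$. We call these the *$J$-data*.

Let $\psi(t)=\max\{-1,\min(t,1)\}$, applied coordinatewise. Define $z^J$ by adding to $\widetilde\theta^J-\theta_J^*$ the smallest constant for which
$$e^J:=\psi(z^J)\quad\text{satisfies}\quad\sum_{j\in J}e_j^J=0.$$
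Such a constant exists by continuity. Write $\bar z^J$ for the average of $z^J$, and drop the superscript when $J=[n]$. Then $\widehat\theta-\theta^*=z+m\mathbf1$ with $m:=-\bar z$.

Subtracting their average from the first-order conditions gives
$$\sum_{k\in J}A_{jk}\{F(\theta^*_{jk}+z_j^J-z_k^J)-F(\theta^*_{jk})\}+\gamma(z_j^J-\bar z^J)=\xi_j^J,\qquad j\in J.\tag{A.1}$$
Here $\xi^J$ is the vector with entries $\sum_{k\in J}A_{jk}\{Y_{jk}-F(\theta^*_{jk})\}-w_j-\gamma\theta_j^*$, minus its average. In particular $\xi_i=S_i-w_i+\bar w-\gamma\theta_i^*$.

To *test* an equation against $f$ means to multiply row $j$ by $f_j$ and sum. The edge terms are antisymmetric, so each edge is then multiplied by $f_j-f_k$. For all real $a,s,t$,
$$\{F(a+s-t)-F(a)\}\{\psi(s)-\psi(t)\}\ge c\{\psi(s)-\psi(t)\}^2\,\mathbf1\{|a|\le2\kappa+2\},\tag{A.2}$$
because $\psi(s)-\psi(t)$ lies between $0$ and $s-t$ and has modulus at most 2.

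### A.2 An expanding core

For $U\subseteq[n]$, delete the vertices with more than $2d$ neighbors in $U$, leaving $U_0$. Then delete a largest set $T_0\subseteq U_0$ with $|T_0|\le2n/3$ and $A(T_0,U_0\setminus T_0)\le d|T_0|/16$, breaking ties by a fixed rule. Call the remainder $V(U)$. It depends only on $U$ and the edges inside $U$.

**Lemma 1.** *The following event is likely. We have $\sum_jD_j\mathbf1\{D_j>2d\}\le n$, and for every $U$ with $|U|\ge0.95n$, the set $V=V(U)$ satisfies $|U\setminus V|\le49n/d$ and*
$$\sum_{j<k,\ j,k\in V}A_{jk}(f_j-f_k)^2\ge cd\sum_{j\in V}f_j^2\quad\text{for all }f\text{ with median zero on }V.\tag{A.3}$$
*If $d\gg L$, then $V(J)=J$ with probability $1-O(e^{-cd})$ for each fixed $J$ as above.*

*Proof.* Chernoff's bound gives $\mathbb ED_j\mathbf1\{D_j>2d\}\le Ce^{-cd}$, so the degree bound is likely by Markov's inequality. Since $\mathbb Ee^{-A(T,T')}\le e^{-p|T||T'|/2}$, a union bound over $3^n$ pairs shows that, with probability at least $1-e^{-n}$,
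$$A(T,T')\ge p|T||T'|/2-3n\quad\text{for all disjoint }T,T'.$$
On these events $|U\setminus U_0|\le n/d$, so $|U_0\setminus T_0|\ge n/4$. Hence $d|T_0|/8-3n\le d|T_0|/16$, that is, $|T_0|\le48n/d$.

If $T\subseteq V$ is nonempty and $|T|\le|V|/2$, then $|T\cup T_0|\le2n/3$. Maximality of $T_0$ forces $A(T,V\setminus T)>d|T|/16$. Let $h$ be the positive or negative part of $f$. Integrating over the level sets of $h^2$ and applying Cauchy–Schwarz, with all sums inside $V$, gives
$$\frac d{16}\sum_jh_j^2\le\sum_{j<k}A_{jk}|h_j^2-h_k^2|\le\Big\{\sum_{j<k}A_{jk}(h_j-h_k)^2\Big\}^{1/2}\Big(4d\sum_jh_j^2\Big)^{1/2}.$$
Adding the resulting bounds for the two parts proves (A.3).

For the last claim, every $T\subseteq J$ with $|T|\le2n/3$ has $\mathbb EA(T,J\setminus T)\ge d|T|/4$. By Chernoff's bound, the probability that anything is deleted is at most $ne^{-cd}+\sum_{k\ge1}n^ke^{-cdk}$. ∎

### A.3 Error bounds and leave-out stability

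**Lemma 2.** *For each $J$, it is likely that*
$$\|\xi^J\|_2\le C\sqrt n\,d\sigma,\qquad\|e^J\|_2^2\le Cn\sigma^2,\qquad\gamma\|z^J\|_1\le Cnd\sigma^2.$$

*Proof.* We omit superscripts. The first bound follows from (F2) and (F3). Let $\mu$ be a median of $e$ on $V=V(J)$. Since $e$ is centered and bounded by 1,
$$\|e\|_2^2\le\sum_{j\in V}(e_j-\mu)^2+Cn/d.$$
Test (A.1) against $e$. The ridge term is nonnegative, so (A.2) and (A.3) give $cd(\|e\|_2^2-Cn/d)\le\|\xi\|_2\|e\|_2$. This proves the second bound.

Now test against $\chi_j=\operatorname{sign}(z_j)\mathbf1\{|z_j|>1\}$. The edge terms are nonnegative and $\|\chi\|_1=\|\chi\|_2^2\le Cn\sigma^2$. Therefore
$$\gamma\sum_{|z_j|>1}|z_j|\le\|\xi\|_2\|\chi\|_2+\gamma|\bar z|\,\|\chi\|_1\le Cnd\sigma^2+C\sigma^2\gamma\|z\|_1.$$
Add $\gamma\|e\|_1\le Cnd\sigma^2$ and absorb the last term. ∎

The next lemma shows that averages of the errors are of second order once the bias is removed. Put $\delta(x)=\sigma^2+\sigma\sqrt{x/n}$, and note that $\delta(x)\le2\sigma\tau(x)$.

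**Lemma 3.** *For each deterministic $a$ with $\|a\|_\infty\le1$, it is likely that $|a^\top(e+\beta)|\le Cn\delta(x)$.*

*Proof.* We have
$$|F(\theta^*_{jk}+z_j-z_k)-F(\theta^*_{jk})-F'(\theta^*_{jk})(e_j-e_k)|\le C(e_j^2+e_k^2).$$
This is Taylor's theorem if $|z_j|,|z_k|\le1$, and follows from boundedness otherwise. With $H=\nabla^2\mathcal L_n(\theta^*)$, equation (A.1) becomes $He+\gamma(z-\bar z\mathbf1)=\xi+\rho$. By Lemmas 1 and 2, $\|\rho\|_1\le C\sum_jD_je_j^2\le Cnd\sigma^2$.

Let $v=\bar H^+a$. Then $v\perp\mathbf1$, and $\|v\|_\infty\le C/d$ by (F4). Since $a^\top e=v^\top\bar He$ and $a^\top\beta=\gamma v^\top\theta^*$,
$$a^\top(e+\beta)=v^\top(S-w)+v^\top\rho-\gamma v^\top z-e^\top(H-\bar H)v.$$
By Bernstein's inequality, the first term is likely $O(\sigma\sqrt{nx})$. The second and third are $O(n\sigma^2)$. By (F2), it is likely that $\|(H-\bar H)v\|_2\le C\sqrt{n/d}$, so the last term is also $O(n\sigma^2)$. ∎

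For $J\ne[n]$, define
$$V_J=V(\{j\in J:|z_j^J|\le1\}),\qquad\nu_j=p+\sum_{i\notin J}A_{ij},\qquad N_J=\sum_{j\in J\setminus V_J}\nu_j.$$

**Lemma 4.** *For each $J\ne[n]$, it is likely that $N_J\le C(d\sigma^2+x)$, that*
$$\sum_{j\in J}\nu_j\min(1,|z_j-e_j^J|)\le C(d\sigma^2+N_J),\tag{A.4}$$
*and that $\max_{j\in J}|z_j-e_j^J|\le C\sigma$ if $V_J=J$.*

*Proof.* Write $V=V_J$. By Lemmas 1 and 2, it is likely that $n-|V|\le Cn\sigma^2$. The set $V$ is a function of the $J$-data, so it is independent of the edges leaving $J$. A conditional binomial tail bound gives the claim on $N_J$. By (F1), we may also assume $\|\nu\|_1+\|\nu\|_2^2\le Cd$.

Put $u_j=z_j-z_j^J$ and $a_{jk}=\theta^*_{jk}+z_j^J-z_k^J$. Subtracting the first-order conditions of the two fits and centering over $J$ gives
$$\sum_{k\in J}A_{jk}\{F(a_{jk}+u_j-u_k)-F(a_{jk})\}+\gamma(u_j-\bar u)=y_j-\bar y,$$
where $y_j=\sum_{i\notin J}A_{ij}\{Y_{ji}-F(\widehat\theta_j-\widehat\theta_i)\}$. Thus $|y_j-\bar y|\le C\nu_j$.

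Let $\mu$ be a median of $u$ on $V$, and test against $f_j=\psi(u_j-\mu)$. The ridge term equals $\gamma|J|^{-1}\sum_{j<k}(u_j-u_k)(f_j-f_k)\ge0$. All edge terms are nonnegative, and $|a_{jk}|\le2\kappa+2$ inside $V$. Hence (A.2) and (A.3) give
$$cd\|f_V\|_2^2\le C\sum_j\nu_j|f_j|\le C(\sqrt d\,\|f_V\|_2+N_J).$$
It follows that
$$d\|f_V\|_2^2+\sum_j\nu_j|f_j|\le C(1+N_J).\tag{A.5}$$

To bound $\mu$, let $V_1=\{j\in V:|z_j|,|z_j^J|\le1/4\}$. Lemma 2 gives $n-|V_1|\le Cn\sigma^2<n/4$. So $|\mu|\le1/2$, and $f_j=e_j-e_j^J-\mu$ on $V_1$. Summing over $V_1$ and using that $e$ and $e^J$ are centered, we get
$$|V_1||\mu|\le\|f\|_1+2(n-|V_1|).$$
Since $\nu_j\ge p$, (A.5) now yields $d|\mu|\le C(d\sigma^2+N_J)$.

On $V$ we have $\min(1,|z_j-e_j^J|)\le|f_j|+|\mu|$, and the other indices contribute at most $N_J$ to (A.4). This proves (A.4). If $V=J$, then $N_J=0$ and $\|f\|_2\le C/\sqrt d<1$. In that case $|u_j|=|f_j+\mu|\le C\sigma$. ∎

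### A.4 Comparison of tail probabilities

**Lemma 5.** *Suppose $d\gg L$. Let $\Xi_0,\Xi_1$ be sums of independent centered variables bounded by 2, with variances of order $d$. Suppose their cumulant generating functions satisfy $\sup_{|s|\le1}|\Lambda_0''(s)-\Lambda_1''(s)|=o(d/L)$. Let $W\sim\mathrm{Laplace}(0,\lambda)$ be independent of them, and let $\Delta=o(\sqrt{d/L}+\lambda)$. For every fixed $B$, uniformly in $y\in\mathbb R$,*
$$\mathbb P(\Xi_1+W\ge y+\Delta)=(1+o(1))\,\mathbb P(\Xi_0+W\ge y)+O(n^{-B}).$$

*Proof.* A shift of size $o(\lambda)$ changes the Laplace density by a factor $1+o(1)$. After conditioning on $W$, it therefore suffices to treat $W=0$ and $\Delta=o(\sqrt{d/L})$.

For $y\le\sqrt d$, the Berry–Esseen theorem shows that both probabilities are bounded below and differ by $o(1)$. For $y\ge C_B\sqrt{dL}$, both are $O(n^{-B})$ by Bernstein's inequality.

In between, we use Cramér's exponential tilting. Let $(\Xi,\Lambda)$ denote either pair. Tilting by $|s|\le1$ changes the law of each summand by a density bounded above and below, so $\Lambda''\asymp d$ and $|\Lambda'''|\le Cd$ on $[-1,1]$. The solution of $\Lambda'(s)=y$ is thus $s=(1+o(1))y/\Lambda''(0)\le\bar s:=C\sqrt{L/d}$. With $\Lambda^*(y)=\max_{0\le t\le\bar s}\{ty-\Lambda(t)\}$, Berry–Esseen under the tilted law gives
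$$\mathbb P(\Xi\ge y)=e^{-\Lambda^*(y)}\,\mathbb E_s\big[e^{-s(\Xi-y)}\mathbf1\{\Xi\ge y\}\big]=e^{-\Lambda^*(y)}\big\{\Psi\big(s\sqrt{\Lambda''(s)}\big)+O(d^{-1/2})\big\}.$$
Here $\Psi(v)=\int_0^\infty e^{-vt}\varphi(t)\,dt$, with $\varphi$ the standard normal density. In this range $\Psi\ge c/\sqrt L$, so the error is relatively $o(1)$.

Apply this formula to $(\Xi_0,y)$ and $(\Xi_1,y+\Delta)$. The arguments of $\Psi$ have ratio $1+o(1)$. So do its values, because $\Psi(v)$ decreases and $v\Psi(v)$ increases. Finally,
$$|\Lambda_1^*(y+\Delta)-\Lambda_0^*(y)|\le\bar s|\Delta|+\bar s^2\,o(d/L)=o(1).\qquad∎$$

## B Proofs of the main results

### B.1 Proof of Proposition 1

The density of $\widetilde\theta$ at $\theta$ is the density of $w$ at $-\nabla\mathcal L_n(\theta)-\gamma\theta$, multiplied by $\det\{\nabla^2\mathcal L_n(\theta)+\gamma I\}$. Adding or deleting comparison $(j,k)$ changes two coordinates of the gradient by $t=|Y_{jk}-F(\theta_j-\theta_k)|$ in modulus. It changes the Hessian by a rank-one matrix of norm $2t(1-t)$. So the log-density changes by at most $2t/\lambda+2t(1-t)/\gamma\le\varepsilon$. Reversing an outcome leaves the Hessian unchanged and corresponds to $t=1$. The other outputs are post-processing. ∎

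### B.2 Proof of Theorem 1

Take $J=[n]\setminus\{i\}$, and write $e^{(i)}=e^J$ and $N_i=N_J$. Define
$$Q_i=\sum_{j\ne i}A_{ij}|e_j^{(i)}|,\qquad Q_i'=\sum_{j\ne i}A_{ij}(e_j^{(i)})^2,\qquad R_i=\sum_{j\ne i}(A_{ij}-p)F'(\theta^*_{ij})e_j^{(i)}.$$
The vector $e^{(i)}$ is independent of row $i$. By Lemma 2 and Bernstein's inequality, it is likely that
$$Q_i\le C(d\sigma+x),\qquad Q_i'\le C(d\sigma^2+x),\qquad|R_i|\le C(\sigma\sqrt{dx}+x).\tag{B.1}$$

*First-order bound.* In row $i$ of the full equation (A.1), replace $z_j$ by $e_j^{(i)}$ using (A.4). Lemma 2 gives $\gamma|\bar z|\le Cd\sigma^2$, so
$$\sum_{j\ne i}A_{ij}\{F(\theta^*_{ij}+z_i-e_j^{(i)})-F(\theta^*_{ij})\}+\gamma z_i=\xi_i+O(d\sigma^2+N_i).\tag{B.2}$$
Removing $e_j^{(i)}$ from the left side costs at most $Q_i$. After that, every term has the sign of $z_i$, and each edge contributes at least $c|e_i|$ in modulus. Hence
$$d|e_i|\le C(|\xi_i|+Q_i+d\sigma^2+N_i)\le Cd\tau(x).\tag{B.3}$$
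For small $c_0$ this gives $|e_i|<1$. So $z_i=e_i$, and the first bound in (4.1) follows.

*Expansion.* Taylor's theorem in (B.2), with $\gamma|z_i|\le Cd(\sigma^2+z_i^2)$, gives
$$g_iz_i=\xi_i+R_i+p\sum_{j\ne i}F'(\theta^*_{ij})e_j^{(i)}+O(dz_i^2+Q_i'+d\sigma^2+N_i).$$
Since $\nu_j\ge p$, (A.4) lets us replace $e_j^{(i)}$ by $e_j$ in the sum. Lemma 3 then lets us replace $e_j$ by $-\beta_j$ at cost $O(d\delta(x))$. Row $i$ of $\bar H\beta=\gamma\theta^*$ reads
$$-p\sum_{j\ne i}F'(\theta^*_{ij})\beta_j=\gamma\theta_i^*-\bar g_i\beta_i.$$
By (F1) and (F4), both $\bar w$ and $(g_i-\bar g_i)\beta_i$ are $O(d\sigma\tau(x))$. We conclude that
$$g_i(z_i+\beta_i)=S_i-w_i+O\{dz_i^2+|R_i|+Q_i'+N_i+d\sigma\tau(x)\}.\tag{B.4}$$
By (B.1), (B.3) and Lemma 4, the remainder is $O(d\tau(x)^2)$. As $g_i\ge cd$, this proves (4.1).

*The shift.* Let $\mathcal B=\{j:|z_j|>1\}$. We have shown that $\mathbb E|\mathcal B|\le Cne^{-x}$. If $\mathcal B$ is empty, then $z=e$ and $m=0$. This proves the first claim on $m$.

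Now suppose $\varepsilon\le d$. Then $d\sigma/\gamma\le C(1+\sqrt d\,\varepsilon)\le C\sigma^{-3}$, because $\sqrt d\,\varepsilon\ge1$ implies $\sigma\le2/\sqrt d$. Testing (A.1) against $\widehat\theta-\theta^*$ gives $\gamma\|\widehat\theta-\theta^*\|_2\le\|\xi\|_2$. The choice $x=c_0/\sigma$ satisfies our standing conditions. By Lemma 2 and Markov's inequality, with probability at least $1-Ce^{-c/\sigma}$,
$$|\mathcal B|\le n\min(1/2,e^{-c/\sigma}),\qquad\|\widehat\theta-\theta^*\|_2\le C\sqrt n\,\sigma^{-3}.\tag{B.5}$$
On this event,
$$n|m|=\Big|\sum_j(z_j-e_j)\Big|\le|\mathcal B||m|+|\mathcal B|^{1/2}\|\widehat\theta-\theta^*\|_2,$$
which gives $|m|\le C\sigma^2$. ∎

### B.3 Proof of Theorem 2

Suppose $\tau_n\to0$. Fix $B\ge1$ and let constants depend on $B$ and $l$. Apply the preceding results with $x=(B+l+1)L$, both to the full problem and to each problem restricted to $J$ with recentered scores. A union bound gives an event $\mathcal G$ of probability $1-O(n^{-B})$ on which (F1), Lemmas 2 and 4, (B.3) and (B.4) hold for all $i$ and $J$, and
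$$\|z^J\|_\infty\le C\tau_n,\qquad e^J=z^J,\qquad V_J=J,\qquad N_J=0,\qquad m=0.\tag{B.6}$$

The additive terms $x$ in (B.1) are too large for a uniform remainder of size $o(\sigma)$. We remove them with an exponential moment bound.

On $\mathcal G$, (B.3) gives $|z_i|/\sigma\le C+C(|\xi_i|+Q_i)/(d\sigma)$. The moment generating functions of $S_i$ and $w_i-\bar w$ give $\mathbb E\exp\{c|\xi_i|/(d\sigma)\}\le C$. Since $|e_j^{(i)}|\le1\le d\sigma$, we also have
$$\mathbb E\big[e^{Q_i/(d\sigma)}\mid e^{(i)}\big]\le\exp\{2p\|e^{(i)}\|_1/(d\sigma)\}\le C\quad\text{whenever }\|e^{(i)}\|_2^2\le Cn\sigma^2.$$
By Cauchy–Schwarz, $\mathbb E[\mathbf1_{\mathcal G}e^{c_1|z_i|/\sigma}]\le C$ for some $c_1>0$ and all $i$. Markov's inequality and the last claim of Lemma 4 then give
$$\max_iM_i=O_p(1),\qquad M_i:=\frac1n\sum_{j\ne i}\exp(c_1|e_j^{(i)}|/\sigma).$$

Condition on $e^{(i)}$, and let $y_j$ be numbers with $|y_j|\le|e_j^{(i)}|$. For $|s|\le c_1/\sigma$,
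$$\log\mathbb E\exp\Big\{s\sum_{j\ne i}(A_{ij}-p)y_j\Big\}\le p\sum_{j\ne i}(e^{sy_j}-1-sy_j)\le(s\sigma/c_1)^2dM_i.$$
We may take $s=\pm\sigma^{-1}\sqrt{L/d}$ because $L=o(d)$. Chernoff's bound shows that the sum has modulus at most $C(1+M_i)\sigma\sqrt{dL}$ with probability at least $1-2n^{-2}$. A union bound yields
$$\max_i|R_i|=O_p(d\sigma\tau_n),\qquad\max_iQ_i=O_p(d\sigma).$$
Also $Q_i'\le C\tau_nQ_i$ on $\mathcal G$. So (B.4) becomes, uniformly in $i$,
$$\{1+O(\tau_n)\}z_i=\frac{S_i-w_i}{g_i}-\beta_i+O_p(\sigma\tau_n).$$
Divide by the factor on the left, and use $\|\beta\|_\infty\le C\sigma$ and $z=\widetilde\theta-\theta^*+(\bar w/\gamma)\mathbf1$. ∎

### B.4 Proof of Proposition 2

(i) We have $\max_i|w_i|=(1+o_p(1))\lambda L$ and $\|\beta\|_\infty\le C/(d\varepsilon)$. If $d\varepsilon^2\gg L^2$, both privacy terms in (4.2) are uniformly $o_p(d^{-1/2})$, and $\sigma\asymp d^{-1/2}$. This proves sufficiency.

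Conversely, suppose $d\varepsilon^2=O(L^2)$ along a subsequence, and let $i$ maximize $|w_i|$. This index is independent of the comparisons, so $S_i/g_i=O_p(d^{-1/2})$. By Theorem 2,
$$|\widehat\theta_i-\theta_i^*-S_i/g_i|=(1+o_p(1))|w_i|/g_i\ge cd^{-1/2}$$
with probability tending to one. The expansion of Xia and Gu would make this quantity $o_p(d^{-1/2})$.

(ii) Here $\beta=0$. Uniformly in $j$, we have $4g_j=D_j=(1+o_p(1))d$ and $S_j=o_p(d)$. Let $i$ minimize $w_i$, so that $|w_i|\ge cd$ with probability tending to one. By independence, $\sum_jA_{ij}|w_j|=O_p(d\lambda)$.

Suppose (4.2) held. Since $\lambda+\gamma=o(d)$, we would have $\widehat\theta_i=(4+o_p(1))|w_i|/d$ and $\sum_jA_{ij}|\widehat\theta_j|=o_p(d)$. Equation (3.2) would then give $F(\widehat\theta_i)-1/2=(1+o_p(1))\widehat\theta_i/4$. This is impossible, because $\widehat\theta_i$ is bounded away from zero and $\sup_{y\ge c}\{F(y)-1/2\}/y<1/4$. ∎

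### B.5 Proof of Theorem 3

*Error of the bias correction.* The vector $u=\widetilde\beta-\beta$ is centered and satisfies
$$(\widetilde H+\gamma I)u=\rho:=\gamma(\widehat\theta-\theta^*-\beta)-(\widetilde H-\bar H)\beta.$$
We have $|F'(\widehat\theta_j-\widehat\theta_k)-F'(\theta^*_{jk})|\le C(|e_j|+|e_k|)$. On the event of Lemma 2, it follows that
$$|\rho_j|\le\gamma|z_j|+Cd\sigma|e_j|+Cd\sigma^2.\tag{B.7}$$
Thus $\|\rho\|_1=O_p(nd\sigma^2)$. By Theorem 1, each prespecified $i$ has $\rho_i=O_p(d\sigma^2)$. With probability tending to one, $i\notin\mathcal B$ and $|\mathcal B|\le n/2$, and we work on this event.

With $\omega_{jk}=pF'(\widehat\theta_j-\widehat\theta_k)+\gamma/n$, the system reads $\sum_k\omega_{jk}(u_j-u_k)=\rho_j$. Since $\log F'$ is 1-Lipschitz, every $k\notin\mathcal B$ satisfies $\omega_{ik}\ge cp$ and $\omega_{jk}\ge c\,\omega_{ij}$ for all $j$.

Let $\mu$ be a median of $u$ on $\mathcal B^c$. Summing the equations over $\{j:u_j>\mu\}$ gives
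$$\sum_{u_j>\mu}\ \sum_{u_k\le\mu}\omega_{jk}(u_j-u_k)\le\|\rho\|_1.$$
At least $n/4$ of the indices $k$ here lie outside $\mathcal B$. Combining this with the same bound for $\{j:u_j<\mu\}$, we get
$$\sum_j\omega_{ij}|u_j-\mu|\le C\|\rho\|_1/n=O_p(d\sigma^2).$$
Row $i$ of the system now gives $u_i=\mu+O_p(\sigma^2)$. We also obtain $\sum_{j\notin\mathcal B}|u_j-\mu|=O_p(n\sigma^2)$. By Theorem 1,
$$\theta_i^{\rm bc}-\theta_i^*=\frac{S_i-w_i}{g_i}+m+\mu+O_p(\sigma^2).\tag{B.8}$$

*The common shift.* The term $m+\mu$ cancels in differences. For a single score, use that $u$ is centered:
$$|\mu|\le O_p(\sigma^2)+2|\mathcal B|^{1/2}\|u\|_2/n,\qquad\|u\|_2\le\|\widehat\theta\|_2+\|\beta\|_2.$$
If $\varepsilon\le d$, then (B.5) gives $m+\mu=O_p(\sigma^2)$. If $\varepsilon>d\gg L$, then $\tau_n\to0$, so $\mathcal B$ is empty with probability tending to one and the same conclusion holds. Passing to subsequences covers all stated cases.

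*Coverage.* Both $g_i/\bar g_i$ and $\widetilde g_i/\bar g_i$ tend to 1 in probability, the latter because $|\widetilde g_i-\bar g_i|\le Cd(|e_i|+\|e\|_1/n)$. The sums $S_i$ and $S_j$ share only one bounded term. By Lindeberg's theorem, $(S_i/\sqrt{\bar g_i},S_j/\sqrt{\bar g_j})$ converges to a standard bivariate normal. It is independent of $w$.

Every subsequence has a further subsequence along which $1/(\sigma\sqrt{\bar g_k})\to a_k$ and $\lambda/(\sigma\bar g_k)\to b_k$ for $k=i,j$, with $a_k+b_k>0$. Along it, the error in (B.8), less the common shift and divided by $\sigma$, converges jointly for $k=i,j$ to independent variables $a_kZ_k+b_kW_k'$, with $W_k'$ standard Laplace. The conditional law of $(T_i,T_j)/\sigma$ has the same limit in probability. These limits have continuous, strictly increasing distribution functions. So the scaled quantiles converge, which proves the claims on coverage and length. ∎

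### B.6 Proof of Theorem 4

Fix $l\ge1$, take $B=2l+1$, and let $\mathcal G$ be the event of Section B.3. Put $\delta_n=\delta(L)$. Since $\tau_n\to0$, we have $L\delta_n\to0$ and
$$1\le d\delta_n\le2+\frac2{d\varepsilon^2}+\Big(\sqrt d+\frac1\varepsilon\Big)\sqrt{\frac Ln}=o\big(\sqrt{d/L}+\lambda\big).\tag{B.9}$$

*Step 1: the fitted scores.* Call $f\in\mathbb R^n$ *small* if $\|f\|_2^2\le Cn\sigma^2$ and $|\sum_j\phi(\theta_j^*)f_j|\le Cn\delta_n$ for all smooth $\phi$ with $|\phi|,|\phi'|\le1$. Call $(a,b)$ *admissible* if $\|a\|_\infty,\|b\|_\infty\le\kappa+1$ and both $a-\theta^*$ and $b-\theta^*+\beta$ are small.

Include in $\mathcal G$ the conclusion of Lemma 3 for the $n$ vectors $(\mathbf1\{\theta_j^*\le\theta_k^*\})_j$, $k\in[n]$. The identity
$$\phi(\theta_j^*)=\phi(\kappa)-\int_{-\kappa}^\kappa\phi'(y)\mathbf1\{\theta_j^*\le y\}\,dy$$
then shows that $z+\beta$ is small on $\mathcal G$.

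On $\mathcal G$ all weights of $\widetilde H$ are at least $cp$. So (B.7) gives $\|\widetilde\beta-\beta\|_2\le C\sqrt n\sigma^2$, and (F4) gives $\|\widetilde\beta\|_\infty\le C\sigma$. Hence $(\theta^{\rm bc},\widehat\theta)$ is admissible.

Define $b^J$ by $b_j^J=\theta_j^*+z_j^J$ on $J$ and $b_j^J=\theta_j^*$ elsewhere. By (A.4) and (B.6), $\|b^J-\widehat\theta\|_1\le Cn\sigma^2$ and $\|b^J-\widehat\theta\|_\infty=o(1)$. So $(\theta^*,b^J)$ is also admissible on $\mathcal G$.

*Step 2: admissible pairs have the same tails.* Let $G_0=G_{\theta^*,\theta^*-\beta}$. Consider the $j$th summand in (3.4). Its mean, and the second derivative of its cumulant generating function at any $|s|\le1$, each have the form $p\Phi(a_j,b_j)$. The first two derivatives of $\Phi$ are bounded uniformly in $p,s,t,u$. Taylor expansion about $(\theta_j^*,\theta_j^*)$ gives, for admissible $(a,b)$,
$$p\sum_j\{\Phi(a_j,b_j)-\Phi(\theta_j^*,\theta_j^*-\beta_j)\}=O(d\delta_n).$$
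For $|t|\le\kappa$ the sum in (3.4) has variance of order $d$. By (B.9), Lemma 5 applies. Uniformly over admissible $(a,b)$, $|t|\le\kappa$, $u\in\mathbb R$ and $|\Delta|\le Cd\delta_n$,
$$\mathbb P^\circ\{X_{a,b}(t,u)\ge\Delta\}=(1+o(1))\,G_0(t,u)+O(n^{-B}).\tag{B.10}$$
Changing signs gives the same statement for the lower tail, with $1-G_0$ in place of $G_0$. Both remain true if $l$ summands are omitted, since that changes $X_{a,b}$ by at most $l$.

*Step 3: joint noncoverage.* The event $\{\theta_k^*\notin\mathcal C_k\}$ is the disjoint union of
$$E_k^-=\{\widetilde G(\theta_k^*,\widehat\theta_k)<\alpha_k^-\}\quad\text{and}\quad E_k^+=\{1-\widetilde G(\theta_k^*,\widehat\theta_k)<\alpha_k^+\}.$$
An event with level zero is empty. Let $J$ omit exactly $l$ items, and for $k\notin J$ put
$$X_k(u)=\sum_{j\in J}A_{kj}\{Y_{kj}-F(u-b_j^J)\}-\gamma u-w_k.$$
By (3.2), $\widehat\theta_k$ is the root of the decreasing function
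$$u\mapsto\sum_{j\ne k}A_{kj}\{Y_{kj}-F(u-\widehat\theta_j)\}-\gamma u-w_k+\bar w.$$
On $\mathcal G$, this function is uniformly within $\Delta_n=Cd\delta_n$ of $X_k$. This follows from (A.4), the bound on $\bar w$, and the fact that fewer than $l$ edges at $k$ are omitted.

Suppose $\alpha_k^->0$, and fix a small $\eta>0$. Define deterministic $u_k'<u_k''$ by
$$G_0(\theta_k^*,u_k')=(1+\eta)\alpha_k^-,\qquad G_0(\theta_k^*,u_k'')=(1-\eta)\alpha_k^-.$$
Since $\alpha_k^-\ge n^{-2}$, (B.10) gives $\widetilde G(\theta_k^*,u_k')>\alpha_k^->\widetilde G(\theta_k^*,u_k'')$ on $\mathcal G$ for large $n$. By monotonicity, on $\mathcal G$,
$$\{X_k(u_k'')\ge\Delta_n\}\subseteq E_k^-\subseteq\{X_k(u_k')\ge-\Delta_n\}.$$
The event $E_k^+$ is bracketed in the same way by lower-tail events.

Given the $J$-data, the functions $X_k$, $k\notin J$, are independent. Each $X_k(u)$ has the law of $X_{\theta^*,b^J}(\theta_k^*,u)$ with $l$ summands omitted. Admissibility of $(\theta^*,b^J)$ depends only on the $J$-data and fails with probability $O(n^{-B})$. So (B.10) applies to each bracketing event, and their conditional probabilities multiply. The exceptional probability $O(n^{-B})$ is negligible relative to any product of $l$ positive levels. Letting $\eta\downarrow0$ and summing over the choices of sides gives, uniformly in $J$,
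$$\mathbb P(\theta_k^*\notin\mathcal C_k\text{ for all }k\notin J)=(1+o(1))\prod_{k\notin J}\alpha_k.\tag{B.11}$$

*Step 4: coverage.* Let $s_l$ be the $l$th elementary symmetric polynomial in $\alpha_1,\dots,\alpha_n$. For each fixed $l$, (B.11) shows that the $l$th inclusion–exclusion sum for the noncoverage events is $(1+o(1))s_l$. Moreover, $s_l\le\{-\log(1-\alpha)\}^l/l!$. By the Bonferroni inequalities, the simultaneous coverage differs by $o(1)$ from
$$\sum_{l\ge0}(-1)^ls_l=\prod_k(1-\alpha_k)=1-\alpha.$$
When all scores are covered, every ordering implied by disjoint intervals is correct. This proves the claims on ranks and tests.

*Step 5: length.* Work on $\mathcal G$, with $(a,b)=(\theta^{\rm bc},\widehat\theta)$, $u=\widehat\theta_k$ and $0<h\le1$. Since $\|a-b\|_\infty\le C\sigma$, the mean of $X_{a,b}(u+h,u)$ is at least $cdh-Cd\sigma$. By Bernstein's inequality and the Laplace tail, it deviates from its mean by more than $Cd\tau(x_k)$ with probability at most $e^{-x_k}$.

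Take $h=C'\tau(x_k)$ with $C'$ large. This tends to zero because $x_k\le3L$. Then $\widetilde G(u+h,u)>1-\alpha_k^+$, and likewise $\widetilde G(u-h,u)<\alpha_k^-$. Monotonicity in $t$ gives $\mathcal C_k\subseteq[u-h,u+h]$. ∎

### B.7 Proof of Theorem 5

Put $x=\log(2|\mathcal I|)$, and choose $\eta\in(0,1)$ with $2^\eta\alpha+\eta<1-\alpha$. Let $t=c_2\min\{1,\tau(x)\}$, where $c_2\le\kappa$ is a small constant. Let $P_0$ correspond to $\theta^*=0$. For $k\in\mathcal I$, let $P_k$ correspond to $\theta_j^*=t(\mathbf1\{j=k\}-1/n)$. We claim that every event $E$ determined by a private output satisfies
$$P_k(E)\le e^{\eta x}P_0(E)+\eta.\tag{B.12}$$

Suppose first that $t\le2c_2x/(d\varepsilon)$. The two datasets can be coupled so that the expected number of differing records is at most $dt/4$. By Markov's inequality, more than $\eta x/\varepsilon$ records differ with probability at most $c_2/(2\eta)\le\eta$. Applying Definition 1 once for each differing record proves (B.12).

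Otherwise $t\le2c_2\sqrt{x/d}$. Under $P_k$, the log-likelihood ratio $\ell$ of the data has mean and variance at most $dt^2$. So $\mathbb E_k|\ell|\le\eta^2x$ for small $c_2$. Markov's inequality gives $P_k(\ell>\eta x)\le\eta$, which again proves (B.12).

Suppose intervals as in the theorem existed with $c=c_2/8$. Let $E_k$ be the event that $\mathcal C_k$ is the only interval whose midpoint exceeds $t/4$. These events are disjoint, $P_k(E_k)\ge1-\alpha$, and $\sum_kP_0(E_k)\le\alpha$. Some $k$ therefore has $P_0(E_k)\le2\alpha e^{-x}$. Since $x\ge\log2$, (B.12) gives $1-\alpha\le2^\eta\alpha+\eta$, a contradiction. ∎
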